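\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\T}[1]{\mathbf{T}[\![#1]\!]}
\newcommand{\con}[1]{\langle #1\rangle}
\newcommand{\wrong}{\mathit{wrong}}
\newcommand{\bool}{\mathit{bool}}
\newcommand{\tint}{\mathit{int}}
\newcommand{\tatom}{\mathit{atom}}
\newcommand{\tlist}{\mathit{list}}
\newcommand{\tnat}{\mathit{nat}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{Sound and Complete Typing of Logic Programs in the\\ Three-Valued Semantics with Finitely Many Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
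Barbosa, Florido and Santos Costa gave logic programs a semantics with finitely many domains and a third truth value, \emph{wrong}. Their main theorem states that a typable program avoids this value in some interpretation. We correct their rule for unification and strengthen the theorem to an equivalence. For well-formed types, a judgement is derivable in our system exactly when it holds, for every finite choice of possibly overlapping domains, in an interpretation supported by the clauses of the program. The interpretation can be chosen independently of the judgement. Sums, recursive types, mutual recursion and polymorphic recursion are all allowed. In general the system is infinitary. When the names of domains have no parameters, as in the original semantics, programs have principal types and typing is EXPTIME-complete. With parametric lists and two base types, typing is $\Pi^0_1$-complete, so that no recursively enumerable system is both sound and complete.
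\end{abstract}

\section{Introduction}

In the weak three-valued logic of Kleene and Bochvar \cite{Kleene}, a compound formula takes the third value as soon as one of its parts does. Barbosa, Florido and Santos Costa \cite{BFS19} read this value as Milner's \emph{wrong} \cite{Milner}. They divide the values of a logic program into finitely many domains, and let a unification across two domains be \emph{wrong} rather than false. They then give a type system with sums and recursive types. Their main theorem, Semantic Soundness, states that
\begin{equation}\label{old}
\Gamma\vdash_P M:\tau \quad\Longrightarrow\quad \exists I.\ \Gamma\models_{P,I}M:\tau .
\end{equation}
Three examples show what a stronger theorem has to deal with.

\begin{example}\label{exunf}
Let $\Gamma=\{X:\tint+\tatom,\ Y:\tint+\tatom\}$. The unification rule of \cite{BFS19} derives $\Gamma\vdash_P (X=Y):\bool$, since the two sides have the same type. But in a state that binds $X$ to an integer and $Y$ to an atom, the equation is \emph{wrong} in every interpretation. So (\ref{old}) needs a correction. Its proof assumes that a type determines one domain, which fails for sums.
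\end{example}

\begin{example}\label{exsupp}
Consider the program
\begin{verbatim}
p(X) :- X = 1.
\end{verbatim}
The call $p(Y)$ with $Y:\tatom$ should be a type error. It nevertheless satisfies the conclusion of (\ref{old}), because $I$ is free to define $p$ on atoms. To say something about calls, the theorem should provide an interpretation in which the domain of each predicate is justified by its clause. We call such interpretations \emph{supported}.
\end{example}

\begin{example}\label{exwrap}
The predicate
\begin{verbatim}
wrap(N,X) :- N = 0 ; N = s(M), Y = [X], wrap(M,Y).
\end{verbatim}
is safe at the type $\tnat\times\alpha\to\bool$, but calls itself at $\tnat\times\tlist(\alpha)\to\bool$. The monomorphism restriction of \cite{BFS19} forbids this, while a complete system must accept it.
\end{example}

This paper makes the following contributions.
\begin{enumerate}
\item A type system, infinitary in general, that is sound and complete for supported interpretations with finitely many domains (Theorem~\ref{main}). Types must be well-formed, and recursion is unrestricted. For each choice of domains and of functions obeying the declarations, one interpretation validates all derivable judgements. For goals and clauses in contexts without type variables, completeness also holds in each single structure of the kind used in \cite{BFS19}.
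\item When the names of domains have no parameters, principal types, an exponential-time algorithm for inference and checking, and a matching lower bound (Theorem~\ref{flat}). In this setting the monomorphism restriction is not needed for decidability.
\item With two base types and a parametric container such as $\tlist(\alpha)$, a proof that semantic typing is $\Pi^0_1$-complete (Theorem~\ref{cont}). So the system of item 1 cannot be replaced by a recursively enumerable one.
\end{enumerate}

The closest earlier work is the sequence of papers that followed \cite{BFS19}. An inference algorithm for programs without mutual recursion is given in \cite{BFS21}. Typed SLD-resolution \cite{BFS22}, implemented in \cite{Maude}, detects errors at run time and is sound for a declarative notion of ill-typed program. In \cite{BFS24} a polymorphic system for terms and single equations is proved sound, and a typed unification algorithm is proved sound and complete. That system has no rules for clauses. From \cite{BFS22} we take predicates defined on a union of products of domains. From \cite{BFS24} we take valuations of type variables and overlapping domains, which the empty list requires. We know of no earlier completeness theorem for a static type system for programs in this semantics.

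Our form of completeness, derivability as validity in all models, is that of Hindley \cite{Hindley}. Polymorphic types for Prolog go back to Mycroft and O'Keefe \cite{MO}. Our treatment of recursion adapts Mycroft's rule and his iteration from the most general assumption \cite{Mycroft}, and our rule for sums is a form of union elimination \cite{MPS}. Typability with Mycroft's rule is undecidable \cite{Henglein,KTU}. It is recursively enumerable, however, so that result does not give Theorem~\ref{cont}. An EXPTIME-completeness result for a different notion, directional types, is in \cite{CP}.

The proofs translate typing into constraints, as in \cite{Wand}, and a program into a program on domains, as in abstract compilation \cite{CD}. Finite algebras have been used to refute queries in least models \cite{BVWD}. We need greatest fixed points, and our descending iteration is the one that describes finite failure \cite{AvE}. The finite countermodels come from a theorem of Hobby \cite{Hobby}. The lower bounds follow the usual machine simulations for Horn clauses \cite{DEGV}. The obstacle there is that the argument-wise sums of \cite{BFS19} forget which arguments came from the same alternative, so disjunction has to be recovered first.

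\section{The Three-Valued Semantics}

The truth values are \emph{true}, \emph{false} and \emph{wrong}. A connective returns \emph{wrong} if one of its arguments is \emph{wrong}, and is classical otherwise.

\textbf{Normalized Programs:} a \emph{goal} is a sequence of equations $t=t'$ and calls $q(t_1,\dots,t_n)$. A program $P$ is finite and has exactly one clause
\[
p(X_1,\dots,X_n)\ {:}{-}\ b_1;\dots;b_m \qquad (m\ge1)
\]
for each predicate in use. The $X_j$ are distinct variables and the \emph{bodies} $b_i$ are goals.

\textbf{Declarations:} fix a finite set $K$ of \emph{domain symbols} with arities, distinct from the function symbols. At least one is nullary. We call $K$ \emph{flat} if all of them are nullary. A \emph{domain expression} $\rho$ is a term built from $K$ and type variables, such as $\tint$ or $\tlist(\alpha)$. These expressions form a term algebra $\E$. A \emph{valuation} $\psi$ in a $K$-algebra $A$ maps type variables to $A$, and extends to a homomorphism $\E\to A$. Valuations in $\E$ are substitutions.

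We also fix a finite set $\Delta$ of \emph{declarations} $f:\rho_1\times\dots\times\rho_n\to\rho_0$ for the function symbols, constants included. A symbol may have several declarations. Predicates are not declared.

\begin{defn}[Frame]
A \emph{frame} $\F$ consists of a $K$-algebra $A$, a non-empty \emph{domain} $D_a$ for each $a\in A$, and a function $f^\F:V^n\to V\cup\{\wrong\}$ for each $n$-ary function symbol. Here $V=\bigcup_aD_a$ is the set of \emph{values} and $\wrong\notin V$. For every declaration of $f$ and every valuation $\psi$ we require
\begin{equation}\label{decl}
v_1\in D_{\psi\rho_1},\ \dots,\ v_n\in D_{\psi\rho_n}\quad\Longrightarrow\quad f^\F(\bar v)\in D_{\psi\rho_0}.
\end{equation}
The frame is \emph{finite} if $A$ is finite; the domains themselves may be infinite. It is \emph{exact} if $K$ is flat, $A=K$, the domains are pairwise disjoint, and $f^\F(\bar v)=\wrong$ whenever no instance of (\ref{decl}) applies.
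\end{defn}

A structure of \cite{BFS19} has finitely many disjoint basic and tree domains, and its functions map tuples of domains into domains. Name each domain by a nullary symbol, and let $\Delta$ list the behaviour of the functions on domains. The result is an exact frame.

\textbf{Semantics:} an \emph{interpretation} $I$ over a frame gives a set $\dom_I$ of atoms $p(a_1,\dots,a_n)$ with $a_j\in A$. It also gives, for each $p$, a Boolean function on the union of the corresponding products $D_{a_1}\times\dots\times D_{a_n}$. A \emph{state} $\sigma$ maps variables to values.

Terms are evaluated with the functions $f^\F$, which return \emph{wrong} on a \emph{wrong} argument. An equation is true or false, as usual, if its two sides lie in a common domain, and is \emph{wrong} otherwise. A call applies the function of its predicate, and is \emph{wrong} where that function is undefined. A goal denotes the conjunction of its members. As in \cite{BFS19}, a clause is evaluated in a list $\sigma_1,\dots,\sigma_m$ of states, and denotes
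\[
\Big(\bigvee_i\sem{b_i}_{I,\sigma_i}\Big)\Longrightarrow\bigwedge_i\sem{p(\bar X)}_{I,\sigma_i}.
\]
Write $b_i^+$ for the goal $b_i,p(\bar X)$. The clause is \emph{wrong} exactly when some $b_i^+$ is \emph{wrong} in $\sigma_i$.

Whether a goal is \emph{wrong} depends on $I$ only through $R=\dom_I$. For a map $\delta$ from variables to $A$, call a goal \emph{$R$-safe at $\delta$} if it is not \emph{wrong} in any state with $\sigma(X)\in D_{\delta(X)}$ for all $X$.

\begin{defn}[Supported Interpretation]
Let $S(R)$ be the set of atoms $p(a_1,\dots,a_n)$ for which there are $\delta_1,\dots,\delta_m$ such that each body $b_i$ of $p$ is $R$-safe at $\delta_i$, and
\[
a_j\in\{\delta_1(X_j),\dots,\delta_m(X_j)\}\qquad(1\le j\le n).
\]
An interpretation $I$ is \emph{supported} if $\dom_I\subseteq S(\dom_I)$.
\end{defn}

This is the semantic form of the principle of \cite{BFS19} that the type of a predicate is the argument-wise sum of the types given by its bodies. The name is borrowed from supported models \cite{ABW}. In Example~\ref{exsupp}, with disjoint domains, no supported interpretation defines $p$ on atoms.

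The operator $S$ is monotone, so there is a largest $R$ with $R\subseteq S(R)$. In each frame, $I_P$ denotes an interpretation with this set as $\dom_{I_P}$. Our results hold for every choice of its Boolean functions.

\section{Types}

Types are given by the grammar
\[
\tau::=\rho\ \mid\ f(\tau_1,\dots,\tau_n)\ \mid\ \tau+\tau\ \mid\ \beta\ \mid\ \mu\beta.\tau,
\]
where $f$ is a function symbol or a constant. The recursion variables $\beta$ are separate from type variables and must be bound. Outermost sums are taken up to associativity, commutativity and idempotence. This is the grammar of simple types of \cite{BFS19}, with domain expressions in the place of base types and type variables.

A \emph{pattern} $\pi$ is a type without $+$ and $\mu$. It is thus built by function symbols from domain expressions, which we call its \emph{leaves}. The sets $\pat(\tau)$ are the least solution of
\[
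\begin{array}{ll}
\pat(\rho)=\{\rho\}, & \pat(f(\bar\tau))=\{f(\bar\pi)\mid \pi_j\in\pat(\tau_j)\text{ for all }j\},\\[2pt]
\pat(\tau+\tau')=\pat(\tau)\cup\pat(\tau'),\quad & \pat(\mu\beta.\tau)=\pat(\tau[\mu\beta.\tau/\beta]).
\end{array}
\]

\begin{defn}[Subtyping of Patterns]
The relation $\le$ is generated by three rules:
\begin{itemize}
\item $\rho\le\rho$;
\item $f(\bar\pi)\le f(\bar\pi')$, if $\pi_j\le\pi'_j$ for all $j$;
\item $f(\bar\pi)\le\theta\rho_0$, if $f:\rho_1\times\dots\times\rho_n\to\rho_0$ is in $\Delta$, $\theta$ is a substitution, and $\pi_j\le\theta\rho_j$ for all $j$.
\end{itemize}
A type is \emph{well-formed} if it has at least one pattern, and each of its patterns is below some domain expression.
\end{defn}

\begin{example}
Declare $[\,]:\tlist(\alpha)$ and $[\,\cdot\mid\cdot\,]:\alpha\times\tlist(\alpha)\to\tlist(\alpha)$. The patterns of $\mu\beta.([\,]+[\tint\mid\beta])$ are $[\,]$, $[\tint]$, $[\tint,\tint]$, and so on. All are below $\tlist(\tint)$, so the type is well-formed. The type $[\tint\mid\tint]$ is not.
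\end{example}

\subsection{Semantic Typing}

Given a frame and a valuation $\psi$, we interpret first patterns and then all types:
\[
\T{\rho}_\psi=D_{\psi\rho},\qquad
\T{f(\bar\pi)}_\psi=\{f^\F(\bar v)\mid v_j\in\T{\pi_j}_\psi\},\qquad
\T{\tau}_\psi=\bigcup_{\pi\in\pat(\tau)}\T{\pi}_\psi .
\]
Thus sums are unions and recursive types are least fixed points. We put $\T{\bool}_\psi=\{\mathit{true},\mathit{false}\}$.

\begin{lemma}[Soundness of Subtyping]\label{sub}
If $\pi\le\pi'$, then $\T{\pi}_\psi\subseteq\T{\pi'}_\psi$ in every frame and for every $\psi$. Hence a well-formed type denotes a non-empty set that does not contain $\wrong$.
\end{lemma}

A \emph{context} $\Gamma$ assigns well-formed types to finitely many variables. A state \emph{satisfies} $\Gamma$ under $\psi$ if $\sigma(X)\in\T{\Gamma(X)}_\psi$ for each of them. The sum $\oplus$ of contexts on the same variables is taken variable by variable. A \emph{splitting} of $\Gamma$ is a list of contexts with $\Gamma_1\oplus\dots\oplus\Gamma_m=\Gamma$. For each $m$ there are finitely many splittings, since each $\Gamma_i(X)$ is a sum of summands of $\Gamma(X)$.

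In every judgement about $\Gamma$, $M$ and $\tau$, the context $\Gamma$ covers the variables of $M$. Either $M$ is a term and $\tau$ is well-formed, or $M$ is a goal or a clause of $P$ and $\tau=\bool$. The next definition is that of \cite{BFS19}, with type variables ranging over domains as in \cite{BFS24}.

\begin{defn}[Semantic Typing]
For a term or goal $M$, we write $\Gamma\models_IM:\tau$ if $\sem{M}_{I,\sigma}\in\T{\tau}_\psi$ for every $\psi$ and every $\sigma$ satisfying $\Gamma$ under $\psi$. For a clause $M$ with $m$ bodies, we write $\Gamma\models_IM:\bool$ if there is a splitting $\Gamma_1,\dots,\Gamma_m$ such that, for every $\psi$, the clause is not \emph{wrong} whenever each $\sigma_i$ satisfies $\Gamma_i$ under $\psi$.
\end{defn}

By Lemma~\ref{sub} every context is satisfiable under every $\psi$. So the condition on the splitting says exactly that $\Gamma_i\models_Ib_i^+:\bool$ for all $i$.

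\section{Type System}

A \emph{predicate assumption} $p(\rho_1,\dots,\rho_n)$ states that $p$ has type $\rho_1\times\dots\times\rho_n\to\bool$. We use $\Theta$ for sets of these assumptions, and $\Pi$ for contexts whose types are patterns. The pattern $\Pi(t)$ is obtained from the term $t$ by replacing each $X$ with $\Pi(X)$. We write $\pat(\Gamma)$ for the set of contexts $\Pi$, on the same variables as $\Gamma$, with $\Pi(X)\in\pat(\Gamma(X))$ for all $X$. The first six rules of Figure~\ref{rules} define $\Gamma\vdash_\Theta M:\tau$.

\begin{defn}[Justified Assumptions]
The set $\Phi(\Theta)$ contains $p(\rho_1,\dots,\rho_n)$ if there are contexts $\Pi_1,\dots,\Pi_m$, assigning domain expressions to the variables of the clause of $p$, such that $\Pi_i\vdash_\Theta b_i:\bool$ for all $i$, and $\rho_j\in\{\Pi_1(X_j),\dots,\Pi_m(X_j)\}$ for all $j$. We let $\Theta_0$ be the set of all predicate assumptions, and $\Theta_{k+1}=\Phi(\Theta_k)$.
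\end{defn}

The last two rules of the figure define $\Gamma\vdash_PM:\tau$.

\begin{figure}[ht]
\[
\begin{array}{ll}
\mathrm{TRM}&\dfrac{\Pi(t)\le\pi\qquad\pi\in\pat(\tau)}{\Pi\vdash_\Theta t:\tau}\\[16pt]
\mathrm{UNF}&\dfrac{\Pi\vdash_\Theta t:\rho\qquad\Pi\vdash_\Theta t':\rho}{\Pi\vdash_\Theta (t=t'):\bool}\\[16pt]
\mathrm{CLL}&\dfrac{\Pi\vdash_\Theta t_1:\rho_1\quad\cdots\quad\Pi\vdash_\Theta t_n:\rho_n\qquad p(\bar\rho)\in\Theta}{\Pi\vdash_\Theta p(\bar t):\bool}\\[16pt]
\mathrm{CON}&\dfrac{\Pi\vdash_\Theta g_1:\bool\quad\cdots\quad\Pi\vdash_\Theta g_n:\bool}{\Pi\vdash_\Theta (g_1,\dots,g_n):\bool}\\[16pt]
\mathrm{SUM}&\dfrac{\Pi\vdash_\Theta M:\tau\ \text{ for all }\Pi\in\pat(\Gamma)}{\Gamma\vdash_\Theta M:\tau}\quad(M\text{ a term or goal})\\[16pt]
\mathrm{CLS}&\dfrac{\Gamma_1\vdash_\Theta b_1^+:\bool\quad\cdots\quad\Gamma_m\vdash_\Theta b_m^+:\bool}{\Gamma_1\oplus\dots\oplus\Gamma_m\vdash_\Theta (p(\bar X)\ {:}{-}\ b_1;\dots;b_m):\bool}\\[16pt]
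\mathrm{REC}&\dfrac{\Theta\subseteq\Phi(\Theta)\qquad\Gamma\vdash_\Theta M:\tau}{\Gamma\vdash_PM:\tau}\\[16pt]
\mathrm{LIM}&\dfrac{\Gamma\vdash_{\Theta_k}M:\tau\ \text{ for all }k\ge0}{\Gamma\vdash_PM:\tau}
\end{array}
\]
\caption{Type System}\label{rules}
\end{figure}

Rule UNF asks for a common domain expression, which excludes Example~\ref{exunf}. Rule SUM argues by cases, so $X=X$ is still typable when $X:\tint+\tatom$. It has finitely many premises if $\Gamma$ contains no $\mu$.

The operator $\Phi$ is monotone, so the sets $\Theta_k$ decrease, and $\Theta\subseteq\Phi(\Theta)$ implies $\Theta\subseteq\Theta_k$ for all $k$. Thus REC is a special case of LIM, and $\Gamma\vdash_PM:\tau$ holds exactly when all premises of LIM do.

Subtyping is preserved by substitution. So $\Phi(\Theta)$ is closed under substitution whenever $\Theta$ is, and in particular every $\Theta_k$ is closed. If $\Theta$ consists of the instances of finitely many assumptions, only those assumptions need to be checked in the first premise of REC.

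\begin{example}
For Example~\ref{exwrap}, declare $0:\tnat$ and $s:\tnat\to\tnat$, and let $\Theta$ consist of the instances of $\mathit{wrap}(\tnat,\alpha)$. Both bodies are typable from $\Theta$ in $\{N:\tnat,\ M:\tnat,\ X:\alpha,\ Y:\tlist(\alpha)\}$. Hence $\Theta\subseteq\Phi(\Theta)$, and REC types the clause.
\end{example}

\begin{example}
Rule LIM is stronger than REC. Consider
\begin{verbatim}
peel(X) :- X = [Y], peel(Y).
q :- peel(Z).
\end{verbatim}
The assumptions on $\mathit{peel}$ in $\Theta_k$ are the instances of $\mathit{peel}(\tlist^k(\alpha))$. So LIM types the goal $q$. Rule REC does not, since no assumption on $\mathit{peel}$ survives all stages. In a finite frame the operation $\tlist$ has a cycle in $A$, and a supported interpretation can define $\mathit{peel}$ on the domains of that cycle.
\end{example}

As the example suggests, finiteness of the frame is what makes LIM sound. For completeness we need enough finite frames to refute every underivable judgement. They are provided by the following form of Hobby's theorem \cite{Hobby}, of which we include a short proof.

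\begin{lemma}[Finite Separation]\label{sep}
Let $E_1,\dots,E_r$ be finite systems of equations between terms over a finite signature with a constant. If none of them is unifiable, there is a finite algebra in which none of them has a solution.
\end{lemma}

We can now state the main result.

\begin{theorem}[Semantic Soundness and Completeness]\label{main}
For all $K$, $\Delta$ and $P$, and every judgement with well-formed types:
\begin{enumerate}
\item The following are equivalent:
\begin{enumerate}
\item $\Gamma\vdash_PM:\tau$;
\item in every finite frame, $\Gamma\models_{I_P}M:\tau$;
\item in every finite frame, $\Gamma\models_IM:\tau$ for some supported $I$.
\end{enumerate}
\item $\Gamma\vdash_{\Theta_0}M:\tau$ if and only if, in every finite frame, $\Gamma\models_IM:\tau$ for some $I$.
\item If $M$ is a goal or clause and $\Gamma$ has no type variables, then parts 1 and 2 also hold with any one exact frame in the place of all finite frames.
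\item If the judgement is derived by REC, then $\Gamma\models_{I_P}M:\tau$ in infinite frames as well.
\end{enumerate}
\end{theorem}

Part 2 characterizes the conclusion of (\ref{old}), for functions that obey the declarations. It corresponds to the first premise of LIM alone. The next theorem concerns flat $K$, and so covers all exact frames. Declarations and types may still contain type variables.

\begin{theorem}[Principal Types and Complexity]\label{flat}
Let $K$ be flat.
\begin{enumerate}
\item The sequence $\Theta_k$ stabilizes at a set $\Theta_P$ that consists of the instances of finitely many assumptions. It is the largest $\Theta$ with $\Theta\subseteq\Phi(\Theta)$, and $\Gamma\vdash_PM:\tau$ if and only if $\Gamma\vdash_{\Theta_P}M:\tau$. In particular, LIM can be omitted.
\item These assumptions can be computed, and $\Gamma\vdash_PM:\tau$ can be decided, in time $2^{N^{O(1)}}$, where $N$ is the size of $K$, $\Delta$, $P$ and the judgement.
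\item Deciding $\emptyset\vdash_Pg:\bool$, given $P$ and a goal $g$, is EXPTIME-hard already for $K=\{\tint,\tatom\}$ and $\Delta=\{1:\tint,\ \mathtt a:\tatom\}$.
\end{enumerate}
\end{theorem}

Call $f$ a \emph{container} if its only declaration has the form $f:\alpha\times\rho_2\times\dots\times\rho_n\to\rho_0$, where $n\ge1$ and $\alpha$ is a proper subterm of $\rho_0$. The list constructor is an example.

\begin{theorem}[Necessity of an Infinitary System]\label{cont}
Fix $K$ and $\Delta$ with a container and with two constants whose only declarations are $1:\tint$ and $\mathtt a:\tatom$. Deciding $\Gamma\vdash_PM:\tau$, given $P$ and a judgement with well-formed types, is $\Pi^0_1$-complete. Hardness holds for goals in the empty context. Hence no recursively enumerable typing relation satisfies part 1 of Theorem~\ref{main} for these declarations.
\end{theorem}

The proofs are in the appendix.

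\section{Conclusion}

With finitely many domains, semantic typing in supported interpretations has an exact syntactic description, for well-formed types and with no restriction on recursion. When domain symbols have no parameters, the description yields principal types and an EXPTIME-complete typing problem. With a container and two base types, every sound and recursively enumerable system must reject some semantically well-typed goals.

We have studied only the declarative semantics. It remains to compare the stages $\Theta_k$ with the errors found by typed SLD-resolution, and to identify useful classes of programs with containers on which the stages stabilize.

\newpage
\section*{APPENDIX}

\textbf{Constraints:} a \emph{constraint} is a formula built from equations between domain expressions, atoms $p(\bar\rho)$, truth and falsity, using $\wedge$, $\vee$ and $\exists$. Its variables are type variables. It is evaluated under a valuation in a pair $(A,R)$, where $A$ is a $K$-algebra and $R$ is a set of atoms over $A$. A constraint without predicate symbols is \emph{pure}. Constraints are preserved by homomorphisms and by enlarging $R$. In particular, a pure constraint that holds in $\E$ under the identity valuation $\mathrm{id}$ holds in every algebra under every valuation.

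For patterns we define
\begin{align*}
\con{\rho\le\rho'}&=(\rho=\rho'),\\
\con{f(\bar\pi)\le f(\bar\pi')}&=\bigwedge_j\con{\pi_j\le\pi_j'},\\
\con{f(\bar\pi)\le\rho}&=\bigvee_{(f:\rho_1\times\dots\times\rho_n\to\rho_0)\in\Delta}\exists\bar\alpha\,\Big(\rho=\rho_0\wedge\bigwedge_j\con{\pi_j\le\rho_j}\Big),
\end{align*}
where $\bar\alpha$ lists the variables of the declaration, renamed to be fresh. In all other cases $\con{\pi\le\pi'}$ is false. By induction on $\pi$, we have $\pi\le\pi'$ exactly when $\con{\pi\le\pi'}$ holds in $\E$ under $\mathrm{id}$.

Let $|\pi|$ count the function symbols and leaves of $\pi$. By induction, $\con{\pi\le\pi'}$ is unsatisfiable if $|\pi'|>|\pi|$. A type has finitely many patterns of each size. We can therefore define, with fresh type variables $z$ and $\bar z$,
\begin{align*}
\con{\Pi,t:\tau}&=\bigvee\big\{\con{\Pi(t)\le\pi}\ \big|\ \pi\in\pat(\tau),\ |\pi|\le|\Pi(t)|\big\},\\
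\con{\Pi,(t=t'):\bool}&=\exists z\,\big(\con{\Pi(t)\le z}\wedge\con{\Pi(t')\le z}\big),\\
\con{\Pi,p(\bar t):\bool}&=\exists\bar z\,\Big(p(\bar z)\wedge\bigwedge_j\con{\Pi(t_j)\le z_j}\Big).
\end{align*}
The constraint of a goal is the conjunction of those of its members.

\begin{proof}[Proof of Lemma~\ref{sub} (Soundness of Subtyping)]
We prove the stronger statement that, in every frame,
\begin{equation}\label{incl}
\text{if }\con{\pi\le\pi'}\text{ holds in $A$ under $\psi$, then }\T{\pi}_\psi\subseteq\T{\pi'}_\psi .
\end{equation}
We use induction on $\pi$, following the three cases of the definition. The first is immediate, and the second follows directly from the induction hypothesis. In the third, take a disjunct that holds, and let $\psi$ give $\bar\alpha$ the values of its witnesses. Then $\T{\pi_j}_\psi\subseteq D_{\psi\rho_j}$ for all $j$, and (\ref{decl}) gives $\T{f(\bar\pi)}_\psi\subseteq D_{\psi\rho_0}=D_{\psi\rho}$.

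Every pattern denotes a non-empty set, and a pattern below a domain expression denotes a subset of a domain. This gives the second claim.
\end{proof}

For a $K$-algebra $A$ we define the \emph{generic frame} over $A$. Take a new constant $c_a$ for each $a\in A$. Let the $D_a$ be the least sets of finite trees such that $c_a\in D_a$, and such that the tree $f(\bar v)$ is in $D_{\psi\rho_0}$ whenever the premise of (\ref{decl}) holds. Let $f^\F(\bar v)$ be the tree $f(\bar v)$ if it lies in some domain, and \emph{wrong} otherwise. This is a frame, and it is finite if $A$ is.

\begin{lemma}[Adequacy of Constraints]\label{adq}
Let $M$ be a term or goal, and let $\phi=\con{\Pi,M:\tau}$.
\begin{enumerate}
\item[(i)] $\Pi\vdash_\Theta M:\tau$ if and only if $\phi$ holds in $(\E,\Theta)$ under $\mathrm{id}$.
\item[(ii)] In any frame, if $\phi$ holds in $(A,\dom_I)$ under $\psi$, then $\sem{M}_{I,\sigma}\in\T{\tau}_\psi$ for all $\sigma$ satisfying $\Pi$ under $\psi$.
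\item[(iii)] The converse of (ii) holds in generic frames. If $M$ is a goal, it also holds in exact frames.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\pat(\Pi)=\{\Pi\}$, rule SUM adds nothing in the context $\Pi$. The constraints restate the premises of TRM, UNF, CLL and CON.

(ii) By induction on $t$, we have $\sem{t}_{I,\sigma}\in\T{\Pi(t)}_\psi$. Now apply (\ref{incl}). A term has its value in the denotation of a pattern of $\tau$. The sides of an equation lie in the domain given by the witness for $z$. The arguments of a call lie in the domains given by an atom of $\dom_I$.

(iii) Both kinds of frame have the following two properties.
\begin{itemize}
\item Each $D_a$ has an element $c_a$ that lies in no $D_{a'}$ with $a'\ne a$.
\item If $f^\F(\bar v)\in D_a$, there are a declaration $f:\rho_1\times\dots\times\rho_n\to\rho_0$ and a valuation $\chi$ with $\chi\rho_0=a$ and $v_j\in D_{\chi\rho_j}$ for all $j$.
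\end{itemize}
In a generic frame they hold because the domains are least. In an exact frame, any element of $D_a$ serves as $c_a$. Moreover, if $f^\F(\bar v)\neq\wrong$ then some instance of (\ref{decl}) applies, and its result domain is $D_a$ by disjointness.

Let $\pi^\psi\in\T{\pi}_\psi$ be the result of evaluating $\pi$ with each leaf $\rho$ replaced by $c_{\psi\rho}$. We claim that
\begin{equation}\label{gen}
\text{if }\pi^\psi\in D_{\psi\rho},\text{ then }\con{\pi\le\rho}\text{ holds under }\psi .
\end{equation}
The proof is by induction on $\pi$, for all $\rho$ and $\psi$. For a leaf, use the first property. For $\pi=f(\bar\pi)$, the second property gives a declaration and a valuation $\chi$. Use $\chi$ for the fresh variables $\bar\alpha$, and apply the induction hypothesis to each $\pi_j$ and $\rho_j$.

Now put $\sigma(X)=\Pi(X)^\psi$. These are values, by Lemma~\ref{sub}. The state satisfies $\Pi$ under $\psi$, and $\sem{t}_{I,\sigma}=\Pi(t)^\psi$. Suppose that a goal is not \emph{wrong} in $\sigma$. Then each of its equations has both sides in one domain, and each of its calls has its arguments in the domains of an atom of $\dom_I$. By (\ref{gen}), these domains provide the witnesses required by $\phi$.

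It remains to treat terms in a generic frame. We show by induction on $\pi'$ that if $\pi^\psi$ is a value in $\T{\pi'}_\psi$, then $\con{\pi\le\pi'}$ holds under $\psi$. If $\pi'$ is a leaf, this is (\ref{gen}). If $\pi'=f(\bar\pi')$, then $\pi^\psi$ is a tree $f(\bar v)$ whose children are values $v_j\in\T{\pi'_j}_\psi$. It is not one of the new constants, so $\pi=f(\bar\pi)$ with $\pi_j^\psi=v_j$, and the induction hypothesis applies. Finally take $\pi=\Pi(t)$, and a pattern $\pi'\in\pat(\tau)$ whose denotation contains $\pi^\psi$. Here $\pi^\psi$ is a value because $\tau$ is well-formed. So $\con{\pi\le\pi'}$ holds. This forces $|\pi'|\le|\pi|$, so it is a disjunct of $\phi$.
\end{proof}

\textbf{Unfolding:} for the clause of $p$, let $\Pi_i$ assign a fresh type variable $\alpha_{i,X}$ to each variable $X$ of the clause, and put
\[
C_p(\bar z)=\exists\bar\alpha\,\Big(\bigwedge_i\con{\Pi_i,b_i:\bool}\ \wedge\ \bigwedge_j\bigvee_i z_j=\alpha_{i,X_j}\Big).
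\]
Let $\Phi_A(R)$ be the set of atoms $p(\bar a)$ such that $C_p(\bar a)$ holds in $(A,R)$. This operator is monotone. Forming constraints commutes with substitution, so Lemma~\ref{adq}(i) gives $\Phi_\E=\Phi$. Parts (ii) and (iii), with $\psi(\alpha_{i,X})=\delta_i(X)$, give
\begin{equation}\label{ops}
\Phi_A(R)\subseteq S(R)\text{ in every frame, with equality in generic and exact frames.}
\end{equation}
Let $R^A_0$ be the set of all atoms over $A$, and let $R^A_{k+1}=\Phi_A(R^A_k)$. Thus $R_k^\E=\Theta_k$.

For a constraint $\phi$ we define pure constraints $\phi^k$. In $\phi^0$ every atom $q(\bar\rho)$ is replaced by truth. In $\phi^{k+1}$ it is replaced by $C_q(\bar\rho)^k$. By induction on $k$, for every algebra and valuation,
\begin{equation}\label{unf}
\phi\text{ holds in }(A,R^A_k)\quad\Longleftrightarrow\quad\phi^k\text{ holds in }A .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main} (Semantic Soundness and Completeness)]
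We first prove two claims about a fixed stage $k$.

\medskip\noindent
\emph{Claim A. If $\Gamma\vdash_{\Theta_k}M:\tau$, then $\Gamma\models_IM:\tau$ in every frame and for every $I$ with $\dom_I\supseteq R^A_k$.}

Let $M$ be a term or goal, and let $\sigma$ satisfy $\Gamma$ under $\psi$. Then $\sigma$ satisfies some $\Pi\in\pat(\Gamma)$, and $\Pi\vdash_{\Theta_k}M:\tau$. Let $\phi=\con{\Pi,M:\tau}$. By Lemma~\ref{adq}(i) and (\ref{unf}), $\phi^k$ holds in $\E$ under $\mathrm{id}$, and hence in $A$ under $\psi$. So $\phi$ holds under $\psi$ in $(A,R_k^A)$, and therefore in $(A,\dom_I)$. Lemma~\ref{adq}(ii) gives the result. For a clause, apply this to the premises of CLS and use the same splitting.

\medskip\noindent
\emph{Claim B. If $\Gamma\nvdash_{\Theta_k}M:\tau$, there is a finite generic frame in which $\Gamma\not\models_IM:\tau$ for every $I$ with $\dom_I\subseteq R_k^A$.}

If $M$ is a term or goal, choose $\Pi\in\pat(\Gamma)$ with $\Pi\nvdash_{\Theta_k}M:\tau$, and let $\phi=\con{\Pi,M:\tau}$. If $M$ is a clause, choose for each splitting of $\Gamma$ an index $i$ and a context $\Pi\in\pat(\Gamma_i)$ with $\Pi\nvdash_{\Theta_k}b_i^+:\bool$. In that case let $\phi$ be the disjunction of the finitely many constraints $\con{\Pi,b_i^+:\bool}$ so chosen. In both cases $\phi^k$ fails in $\E$ under $\mathrm{id}$.

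The pure constraint $\phi^k$ is logically equivalent to a finite disjunction of formulas $\exists\bar y\,E_l$, where each $E_l$ is a finite system of equations. Regard the free variables of $\phi^k$ as new constants. Then no $E_l$ is unifiable, since a unifier would provide witnesses in $\E$. By Lemma~\ref{sep} there is a finite algebra in which no $E_l$ has a solution. Let $A$ be its reduct to $K$, and let $\psi$ give the free variables their values as constants. By (\ref{unf}), $\phi$ fails in $(A,R_k^A)$ under $\psi$.

Take the generic frame over $A$, and any $I$ with $\dom_I\subseteq R_k^A$. Each chosen constraint fails in $(A,\dom_I)$ under $\psi$. For a term or goal, Lemma~\ref{adq}(iii) gives a state that satisfies $\Pi$, and hence $\Gamma$, in which $\sem{M}_{I,\sigma}\notin\T{\tau}_\psi$. For a clause, it shows in the same way that every splitting has an index $i$ with $\Gamma_i\not\models_Ib_i^+:\bool$. This proves the claim.

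\begin{itemize}
\item Part 1, (a)$\Rightarrow$(b). In a finite frame the decreasing sequence $R_k^A$ stabilizes, say at $k$. By (\ref{ops}), $R_k^A=\Phi_A(R_k^A)\subseteq S(R_k^A)$, so $R^A_k\subseteq\dom_{I_P}$. Apply Claim A.

\item Part 1, (b)$\Rightarrow$(c). The interpretation $I_P$ is supported.

\item Part 1, (c)$\Rightarrow$(a). If (a) fails, then $\Gamma\nvdash_{\Theta_k}M:\tau$ for some $k$. Take the frame of Claim B. By (\ref{ops}), a supported $I$ over it satisfies $\dom_I\subseteq\Phi_A(\dom_I)$. By monotonicity and induction, $\dom_I\subseteq R_k^A$. So (c) fails.

\item Part 2. Use both claims with $k=0$, taking $\dom_I=R_0^A$ in Claim A.

\item Part 3. An exact frame is finite, so only the implications from semantics to derivability are new. In Claim B the constraint $\phi^k$ now has no free variables. It fails in $\E$, so it fails in the subalgebra $K$. All the chosen constraints come from goals, so Lemma~\ref{adq}(iii) applies to the given exact frame. Thus Claim B holds for that frame. So does the equality in (\ref{ops}), and the arguments above apply.

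\item Part 4. Let $\Theta\subseteq\Phi(\Theta)$ and $\Gamma\vdash_\Theta M:\tau$. In any frame, let $R$ consist of the atoms $p(\psi\bar\rho)$, for all $p(\bar\rho)\in\Theta$ and all $\psi$. Every $\psi$ is a homomorphism from $(\E,\Theta)$ to $(A,R)$. Since it preserves the constraints $C_p$, we get $R\subseteq\Phi_A(R)\subseteq S(R)$, and so $R\subseteq\dom_{I_P}$. Hence every constraint that holds in $(\E,\Theta)$ under $\mathrm{id}$ holds in $(A,\dom_{I_P})$ under every $\psi$. Conclude by Lemma~\ref{adq}(i) and (ii), as in Claim A.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sep} (Finite Separation)]
A solution in a product of algebras gives a solution in each factor, so it suffices to treat one system. Run the unification algorithm of \cite{MM} on it until it fails. We show, going backwards along the run, that each system met is unsolvable in some finite algebra. Deleting a trivial equation, reversing an equation and eliminating a variable do not change the solutions in any algebra. The other cases are as follows.

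\emph{Clash and decomposition.} For a finite algebra $A$, let $A^+$ consist of the tuples $(\kappa,a_1,\dots,a_n)$, where $\kappa$ is an $n$-ary symbol and $a_j\in A$. Put
\[
e(\kappa,\bar a)=\kappa^A(\bar a),\qquad \kappa^{A^+}(u_1,\dots,u_n)=(\kappa,eu_1,\dots,eu_n).
\]
Then $A^+$ is finite and $e:A^+\to A$ is a homomorphism. If $\chi$ solves $\kappa(\bar s)=\kappa'(\bar t)$ in $A^+$, then $\kappa=\kappa'$ and $e\circ\chi$ solves every $s_j=t_j$ in $A$. So a system with a clash is unsolvable in any $A^+$. Also, if the system after a decomposition is unsolvable in $A$, the system before it is unsolvable in $A^+$.

\emph{Occur check.} Suppose the system contains $y=t$, where $y$ is a proper subterm of $t$. Let a path from the root of $t$ to $y$ pass through the symbols $\kappa_0,\dots,\kappa_{l-1}$ and their arguments $i_0,\dots,i_{l-1}$. We define an algebra on $(\mathbb Z/2)^l$. Coordinate $j$ of $\kappa(u_1,\dots,u_n)$ is $0$ if $\kappa\ne\kappa_j$. Otherwise it is coordinate $(j+1)\bmod l$ of $u_{i_j}$, plus $1$ when $j=0$. Following the path shows that coordinate $0$ of $t$ is always coordinate $0$ of $y$ plus $1$. So the equation has no solution.
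\end{proof}

\begin{proof}[Proof of Theorem~\ref{flat} (Principal Types and Complexity)]
\emph{Part 1.} Let $B$ consist of $K$, the type variables of the judgement, and as many further type variables as the largest arity of a predicate. Since $K$ is flat, $B$ is a subalgebra of $\E$, of size $O(N)$. The substitution that sends all other type variables to a fixed element of $K$ is a homomorphism $r:\E\to B$ fixing $B$. So a pure constraint with parameters in $B$ has the same truth value in $B$ as in $\E$. By (\ref{unf}), $R_k^B$ is the set of members of $\Theta_k$ with arguments in $B$.

Every assumption is a renaming of one with arguments in $B$, and $\Theta_k$ is closed under substitution. So $\Theta_k$ is the set of instances of $R_k^B$. The sequence $R^B_k$ stabilizes within $|R_0^B|=2^{N^{O(1)}}$ steps, and $\Theta_k$ stabilizes with it. The limit $\Theta_P$ is a fixed point of $\Phi$, and it contains every $\Theta$ with $\Theta\subseteq\Phi(\Theta)$. It is the smallest of the $\Theta_k$, so the premises of LIM reduce to $\Gamma\vdash_{\Theta_P}M:\tau$.

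\medskip\noindent
\emph{Part 2.} Let $\mathrm{cl}(\tau)$ be the least set that contains $\tau$ and is closed under taking summands, taking arguments of function symbols, and unfolding an outermost $\mu$. Put $\mathrm{cl}(\bool)=\emptyset$. The set has at most one member for each node of the syntax tree of $\tau$, and we represent its members by these nodes.

The \emph{profile} of a pattern $\pi$ with leaves in $B$ is the set of those $\tau'\in B\cup\mathrm{cl}(\tau)$ such that $\pi\le\pi'$ for some $\pi'\in\pat(\tau')$. To \emph{saturate} a set, repeatedly add each sum in $\mathrm{cl}(\tau)$ that has a summand in the set, and each $\mu$-type in $\mathrm{cl}(\tau)$ whose unfolding is in the set. The profile of a leaf $\rho$ is the saturation of $\{\rho\}$. The profile of $f(\bar\pi)$ is the saturation of the set of the following types:
\begin{itemize}
\item each $f(\bar\tau')\in\mathrm{cl}(\tau)$ such that every $\tau'_j$ is in the profile of $\pi_j$;
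\item each $\theta\rho_0$, for a declaration of $f$ and a substitution $\theta$ into $B$, such that every $\theta\rho_j$ is in the profile of $\pi_j$.
\end{itemize}
Substitutions into $B$ suffice, since any other can be composed with $r$. So the profile of $f(\bar\pi)$ can be computed in exponential time from those of the $\pi_j$.

Let $M$ be a term or goal, and let $\Pi$ have its leaves in $B$. Applying $r$ again, the domain expressions in UNF and CLL can be taken from $B$. So $\Pi\vdash_{\Theta_k}M:\tau$ can be decided in exponential time from $R_k^B$ and the profiles of the $\Pi(X)$. By trying all contexts $\Pi_1,\dots,\Pi_m$ with types in $B$, we compute $R_{k+1}^B$ from $R_k^B$ in exponential time. Exponentially many rounds give the assumptions that generate $\Theta_P$.

For SUM we need the set of profiles of the patterns of each $\Gamma(X)$. We compute these sets for all types in $\mathrm{cl}(\Gamma(X))$ together, as the least solution of the equations for $\pat$ with patterns replaced by their profiles. There are exponentially many pairs of a type and a profile, and each round inspects exponentially many tuples of profiles. We then check one premise of SUM for each combination of profiles. For CLS we try each of the exponentially many splittings. The total time is $2^{N^{O(1)}}$.

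\medskip\noindent
\emph{Part 3.} If no recursive predicate is reachable from $p$, the assumptions on $p$ in $\Theta_k$ are the same for all large $k$. We call them the \emph{relation} of $p$. For a clause with one body, $\Phi$ acts by conjunction and projection. Disjunction is recovered by the following clauses.
\begin{verbatim}
mix(X1,X2,Y1,Y2,Z) :- X1 = Z, X2 = Z, Y1 = 1, Y2 = a ;
                      Y1 = Z, Y2 = Z, X1 = 1, X2 = a.
sel(X,Y,Z) :- mix(X,X,Y,Y,Z).
bit(B)     :- sel(1,a,B).
neg(B,C)   :- sel(B,C,1), sel(B,C,a).
or(B,C,D)  :- sel(B,C,U), sel(U,D,1).
\end{verbatim}
The two bodies of \texttt{mix} give its arguments the types $(u,u,\tint,\tatom,u)$ and $(\tint,\tatom,w,w,w)$, for arbitrary $u,w\in\E$. So $(x,y,z)$ is in the relation of \texttt{sel} exactly when, for some $u$ and $w$,
\[
x\in\{u,\tint\}\cap\{u,\tatom\},\qquad y\in\{\tint,w\}\cap\{\tatom,w\},\qquad z\in\{u,w\}.
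\]
The first two conditions say that $x=u$ and $y=w$. Thus the relation of \texttt{sel} is ``$z=x$ or $z=y$''.

Read $\tint$ as true and $\tatom$ as false. Then \texttt{bit}, \texttt{neg} and \texttt{or} define the set of bits, negation and ternary disjunction. A relation computed by a Boolean circuit is a projection of a 3-CNF formula with one variable for each input and gate. So it is the relation of a non-recursive predicate that can be written down in polynomial time.

By \cite{CKS}, each language in EXPTIME is accepted by an alternating machine in polynomial space. We may assume that all computations halt and that each non-halting configuration has two successors. Given an input, encode configurations as bit vectors of polynomial length. By a circuit, define \texttt{step} so that its relation holds of $(c,c_1,c_2)$ in exactly three cases:
\begin{itemize}
\item $c$ halts and accepts, and $c_1=c_2=c$;
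\item $c$ is existential, and $c_1=c_2$ is a successor of $c$;
\item $c$ is universal, and $c_1,c_2$ are its two successors.
\end{itemize}
Add the clause
\[
\mathit{win}(\bar C)\ {:}{-}\ \mathit{step}(\bar C,\bar C_1,\bar C_2),\ \mathit{win}(\bar C_1),\ \mathit{win}(\bar C_2).
\]
Let $g$ call $\mathit{win}$ on the initial configuration $c_0$, written with the constants $1$ and $\mathtt a$. Then $g$ is typable exactly when $\mathit{win}(c_0)\in\Theta_P$.

If the machine accepts, let $\Theta$ consist of the relations of the non-recursive predicates, together with $\mathit{win}(c)$ for each $c$ in an accepting computation tree. Then $\Theta\subseteq\Phi(\Theta)$, so $\mathit{win}(c_0)\in\Theta_P$. Conversely, $\Theta_P=\Phi(\Theta_P)$. By induction on the length of the longest computation from $c$, the machine therefore accepts from every reachable $c$ with $\mathit{win}(c)\in\Theta_P$.
\end{proof}

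\begin{proof}[Proof of Theorem~\ref{cont} (Necessity of an Infinitary System)]
A judgement is underivable exactly when there are a stage $k$ and finitely many choices, as in the proof of Claim B, for which $\phi^k$ fails in $\E$ under $\mathrm{id}$. These data can be enumerated, and the failure can be decided by unification. This gives the $\Pi_1^0$ upper bound.

For hardness we reuse the predicates \texttt{mix} to \texttt{or}, whose analysis did not need $K$ to be flat. Let $f:\alpha\times\rho_2\times\dots\times\rho_n\to\rho_0$ be the container. We abbreviate $f(X,W_2,\dots,W_n)$ by $\mathtt{box}(X)$, with new variables $W_j$ at each occurrence. If $X$ has type $x\in\E$, the domain expressions that $\mathtt{box}(X)$ can have, as the types of the $W_j$ vary over $\E$, form the set
\[
U(x)=\{\theta\rho_0\mid\theta\alpha=x\}.
\]
Since $\alpha$ is a proper subterm of $\rho_0$, these non-empty sets are pairwise disjoint and contain neither $\tint$ nor $\tatom$. Define
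\begin{verbatim}
when(B,X,Y) :- bit(B), sel(box(X),B,Z), sel(box(Y),a,Z).
\end{verbatim}
Its relation holds of $(b,x,y)$ exactly when $b$ is a bit and $\{x',b\}$ meets $\{y',\tatom\}$ for some $x'\in U(x)$ and $y'\in U(y)$. That is, either $b=\tatom$, or $b=\tint$ and $x=y$.

Let $E_1,\dots,E_r$ be sequences of equations whose sides are variables, the two constants, or terms $\mathtt{box}(X)$. We can now express in a single body that at least one $E_e$ is typable. Take bits $B_1,\dots,B_r$, require by a circuit that one of them is true, and add $\mathtt{when}(B_e,t,t')$ for every equation $t=t'$ of $E_e$.

It is $\Pi_1^0$-hard to decide whether a deterministic two-counter machine runs forever from empty counters \cite{Minsky}. We code its control states by bit vectors. We let $\tint$ code $0$, and let every member of $U(x)$ code $n+1$ when $x$ codes $n$. An expression codes at most one number. Each transition is described by equations that fix the bits of the old and new states. They also relate the old value $X$ of each counter to its new value $X'$:
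\[
\begin{array}{llll}
\text{increment:}&X'=\mathtt{box}(X),\qquad&\text{decrement:}&X=\mathtt{box}(X'),\\
\text{test for zero:}&X=1,\ X'=1,&\text{no change:}&X'=X.
\end{array}
\]
Let the non-recursive predicate $\mathit{next}$ express the disjunction of the transitions. From a code of a configuration, its relation leads only to codes of the next configuration. It leads to at least one such code, unless the machine has halted, in which case it leads to nothing. Add
\[
\mathit{run}(\bar Q,X,Y)\ {:}{-}\ \mathit{next}(\bar Q,X,Y,\bar Q',X',Y'),\ \mathit{run}(\bar Q',X',Y'),
\]
and let $g$ call $\mathit{run}$ on the initial state, with the constant $1$ for both counters.

Suppose that the machine runs forever. Let $\Theta$ consist of the relations of the non-recursive predicates, together with the assumptions on $\mathit{run}$ for all codes of the configurations reached. Then $\Theta\subseteq\Phi(\Theta)$, and REC types $g$.

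Suppose that it halts after $h$ steps, and let the non-recursive predicates have their final relations from stage $k_0$ on. By induction on $j\le h$, the set $\Theta_{k_0+1+j}$ has no assumption on $\mathit{run}$ for a code of the configuration at time $h-j$. Taking $j=h$ shows that $g$ is not typable.

So $\emptyset\vdash_Pg:\bool$ exactly when the machine runs forever. A $\Pi^0_1$-hard set is not recursively enumerable, and the last claim follows from Theorem~\ref{main}.
\end{proof}

\end{document}
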